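# Labelling a Growing Graph: Polylogarithmic Lifetime Overhead for GNNs with Symmetric Normalization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unsupervised active learning (AL) selects nodes to label before the downstream graph neural network (GNN) is known. A label is paid for once, but every new edge changes the aggregated features that justified buying it. We study how many labels a graph needs over its whole lifetime. We consider squared loss, fixed node labels, symmetrically normalized aggregation, and undirected edges inserted in any order that is independent of the selector's randomness.

We give an online selector that sees neither the labels nor the GNN. Let $d$ be the number of features and $\Delta$ the maximum degree. For well-conditioned or suitably ridge-regularized linear GNNs of constant depth, it buys $O(d\log\Delta\,(\log d+1/\varepsilon))$ labels *in total*, in expectation. At any given time, these yield a $(1+\varepsilon)$-optimal model with probability $0.9$. The amortized update time is $O(\sqrt{\log\Delta})$. We prove a matching label lower bound for unsupervised selectors when $\varepsilon$ is small and $\Delta$ is large. Larger depth costs only polylogarithmically more labels, and norm-bounded ReLU networks receive an additive guarantee. In contrast, edge deletions, mean aggregation and ill-conditioning can each force labelling a constant fraction of all nodes. The main tool is a maximal inequality for personalized PageRank on growing graphs.

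## 1 INTRODUCTION

GNNs such as GCN [16], SGC [20] and APPNP [11] learn from labelled nodes, and labels are expensive. AL reduces this expense by choosing the nodes carefully. The Aggregation Involvement Maximization (AIM) framework [1] argues that the choice should be unsupervised, so that the same labels can serve different GNNs later. That work ends with an open problem: how can the selection be partially updated when the graph changes?

Three obstacles stand in the way. First, labels cannot be refunded, so the relevant cost is the number of nodes *ever* selected. Second, a new edge alters existing rows of the aggregated feature matrix, possibly far from its endpoints. Guarantees for online regression [7] allow only new rows, and static guarantees [8] charge for each snapshot separately. Third, recomputing node scores after every insertion is too slow.

**Our objective** is to keep the downstream loss near-optimal throughout the life of the graph, for roughly the label cost of one snapshot. We work with the loss itself, for which the AIM objective is a surrogate.

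This turns out to be possible for undirected, insertion-only graphs with symmetric normalization. Although the important nodes keep changing, the sum over nodes of their *peak* importance stays small. Below, $n$ is the number of nodes, $K$ is a known bound on the propagation depth, and
$$\Gamma=\min\{K,\log n\}^2\log(2K).$$
Labels are fixed, and the loss is the squared error over all nodes. Our contributions are as follows.

- We prove that, along any insertion sequence, the squared peak values of symmetrically normalized PageRank sum to at most $4+\ln\Delta$ times the squared norm of the source. The bound does not depend on the teleport probability or the number of snapshots (Theorem 2).
- We give an online unsupervised selector with amortized update time $O(K^2\sqrt{\log 2\Delta})$. It buys $O(\Gamma d\log(2\Delta)(\log 2d+1/\varepsilon)/\mu)$ labels in expectation. For any given snapshot and linear GNN with conditioning $\mu$, they yield a $(1+\varepsilon)$-optimal model with probability $0.9$. Norm-bounded ReLU networks receive an additive guarantee (Theorems 4–6).
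- We prove that unsupervised selection needs $\Omega(d\log(\varepsilon\Delta)/\varepsilon)$ labels for small $\varepsilon$ (Theorem 1). Hence the worst-case lifetime cost is $\Theta(d\log\Delta/\varepsilon)$ for constant $K$ and constant $\mu\le1/9$, when $\varepsilon\le c/\log 2d$ for a small constant $c$ and $\Delta\ge\varepsilon^{-2}$.
- We show that deletions, mean aggregation and ill-conditioning each force $\Omega(n)$ labels, even for supervised selectors and a single feature (Theorem 7).

## 2 RELATED WORK

**GNN-based AL techniques.** AGE [6], Grain [23] and AIM [1] select nodes by uncertainty, diversity or coverage. Wu and Yuan [21] prove generalization bounds for offline selection. All of these treat one fixed graph.

**Active regression.** For a fixed design matrix, $\Theta(d/\varepsilon)$ labels are necessary and sufficient [8]. Online row sampling [9] and online active regression [7] handle appended rows. The closest work is by Huang et al. [15], who serve several models by sampling each point according to its largest leverage score. Their cost is governed by the sum of these maxima. They observe that it is small in experiments, but in general it can grow linearly with the number of models. We bound this sum over all snapshots of a growing graph and all depths up to $K$.

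**Dynamic propagation.** Local push [2] has been adapted to changing graphs for PageRank [22], linear GNNs [24] and nonlinear propagation [3]. These works concern computation rather than labels. The undirected bounds in [22] average over the source or target, and the amortized bound in [3] grows inversely with the entrywise error. We use the same push routine, and analyse it for a worst-case source with an error that shrinks as the graph grows.

**Maximal inequalities.** Stein [17] controls the powers of one self-adjoint Markov operator, whereas our operator changes over time. Lemma 1 below is a Doob-type inequality proved by the classical Kolmogorov–Seliverstov–Plessner linearization [25]; see also [10]. We do not claim that lemma as new. Our main new step is to represent a growing graph, whose normalized operators are not monotone, by a monotone sequence of operators on a larger space.

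## 3 PRELIMINARY AND PROBLEM DEFINITION

A *growing graph* is a sequence of simple undirected graphs $G_t=(V,E_t)$, $0\le t\le m$, on $n\ge2$ nodes. Here $E_0=\emptyset$ and each step adds one edge. A nonempty initial graph is simply the first batch of insertions.

Let $\tilde A_t$ be the adjacency matrix with a self-loop at every node. Let $D_t$ be its diagonal degree matrix, with entries $D_t(v)$, and let $\Delta=\max_vD_m(v)$. The aggregation matrix
$$T_t=D_t^{-1/2}\tilde A_tD_t^{-1/2}$$
is symmetric and entrywise nonnegative, and its operator norm is at most $1$. Inequalities and maxima between vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm.

The feature matrix $X\in\mathbb R^{n\times d}$ has rows $x_v$. We whiten it once, in $O(nd^2)$ time, so that $X^\top X=I$. All parameter norms refer to these coordinates. Put $\rho(v)=\|x_v\|$, so that $\|\rho\|^2=d$. The label vector $y\in\mathbb R^n$ is arbitrary. Running times count real arithmetic operations.

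**Linear GNNs.** A linear GNN has aggregated features $Z=\sum_{k=0}^Kc_kT_t^kX$ with $\sum_k|c_k|\le1$. For a ridge parameter $\lambda\ge0$, its loss is
$$\ell(\theta)=\|Z\theta-y\|^2+\lambda\|\theta\|^2 .$$
It has *conditioning* $\mu>0$ if $Z^\top Z+\lambda I\succeq\mu I$. This always holds when $\lambda\ge\mu$. For $Z=(2I+T_t)X/3$ it holds with $\lambda=0$ and $\mu=1/9$.

**ReLU GNNs.** A ReLU architecture has $L$ layers of arbitrary fixed widths:
$$X^{(0)}=X,\qquad X^{(l)}=\mathrm{ReLU}(P_lX^{(l-1)}\Theta^{(l)})\ \ (l<L),\qquad f=P_LX^{(L-1)}\Theta^{(L)}\in\mathbb R^n .$$
Each $P_l$ is a fixed polynomial in $T_t$ whose coefficients are nonnegative and sum to at most $1$. The degrees of $P_1,\dots,P_L$ sum to at most $K$. This covers bias-free GCN and APPNP. The class $\mathcal F$ consists of the outputs with $\|\Theta^{(l)}\|_F\le1$ for $l<L$ and $\|\Theta^{(L)}\|\le W$.

**Definition 1 (Lifetime Active Learning).** *A method maintains seed sets $S_0\subseteq\dots\subseteq S_m\subseteq V$, and its cost is $\mathbb E|S_m|$. At time $t$, training may use $G_t$, $X$, the selector's state and the labels of $S_t$. The method is* unsupervised *if its seed sets do not depend on $y$. It is* $\varepsilon$-accurate *for a linear model if, for every $y$ and $t$, training returns $\hat\theta$ with $\ell(\hat\theta)\le(1+\varepsilon)\min\ell$ with probability at least $9/10$.*

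The graph sequence, labels and model are fixed independently of the method's randomness. Unlike [1], we do not reserve a test set: every node can be labelled, and the loss counts all nodes.

## 4 LIFETIME AGGREGATION INVOLVEMENT

We first identify the quantity that governs the label cost (Section 4.1). We then analyse the problem (Section 4.2) and present the solution (Section 4.3).

### 4.1 From Lifetime AL to Lifetime Involvement

**Large aggregated features need attention.** Row $v$ of $T_t^kX$ has norm at most $(T_t^k\rho)(v)$. For one snapshot, it suffices to sample $v$ with probability proportional to the square of this number.

**Only the peak is paid for.** Give each node a permanent random threshold, as in coordinated survey sampling [5], and label it when its sampling probability first reaches that threshold. The expected cost of a node is then its largest sampling probability over time.

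**Definition 2 (Lifetime Involvement).** *The lifetime involvement of $v$ is $\mathcal I(v)=\max_{t\le m,\,k\le K}(T_t^k\rho)(v)^2$.*

**Example 1.** *Let $K=1$, let only a hub have a nonzero feature, and attach leaves one at a time. The $j$-th leaf has lifetime involvement $1/(2j+2)$, so the total is $\Theta(\log\Delta)$. If each edge were deleted before the next one arrived, every leaf would contribute $1/4$.*

Replacing each entry of $T_t$ by its peak value loses a power of $\log\Delta$ at every layer. To avoid this exponential loss, we treat all layers together through the PageRank matrix
$$R_t^\alpha=\alpha\sum_{k\ge0}(1-\alpha)^kT_t^k,\qquad 0<\alpha\le1 .$$

### 4.2 Theoretical Analysis

We first show that a factor $\log\Delta$ is unavoidable. We then state the two inequalities behind the upper bound, which are proved in Appendix A.

**Theorem 1.** *Let $d\ge1$ and $0<\varepsilon\le1/5760$, and let $\Delta\ge2/\varepsilon$ be a power of two. There are a growing forest with maximum degree $\Delta$ and features $X$ for which the following holds. Every unsupervised method that is $\varepsilon$-accurate for $Z=(2I+T_t)X/3$ with $\lambda=0$ has cost at least*
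$$\frac{d\lfloor\log_2(\varepsilon\Delta)\rfloor}{288000\,\varepsilon},$$
*even if it knows the model and the whole sequence in advance.*

*Proof.* Let the columns of $X$ be the indicators of $d$ hubs. In round $a=0,\dots,\log_2\Delta-1$, attach a block of $2^a$ new leaves to each hub. Put $\delta=\sqrt{1440\varepsilon}\le1/2$.

There are $\lfloor\log_2(\varepsilon\Delta)\rfloor$ rounds with block size $b\ge1/\varepsilon$. Fix one of them, and let $n_j$ be the number of nodes of $S_m$ in the block that hub $j$ receives in this round. Blocks are disjoint, so it suffices to prove $\sum_j\mathbb En_j\ge d/(200\delta^2)$. Suppose this fails.

Draw independent uniform signs $\sigma_j$. Give the nodes of block $j$ independent $\pm1$ labels with mean $\sigma_j\delta$, and let $Y_j$ be their sum. All other labels are zero.

At the end of the round each hub has degree $2b$. The columns $Z_j$ have disjoint supports and norm at most $1$, and $\langle Z_j,y\rangle=Y_j/(6\sqrt b)$. Call $j$ *bad* if $\sigma_j\hat\theta_j\le0$ and $\sigma_jY_j\ge\delta b/2$. A bad index adds at least $\langle Z_j,y\rangle^2\ge\delta^2b/144$ to the excess loss.

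The two distributions of one label have Kullback–Leibler divergence $\delta\ln\frac{1+\delta}{1-\delta}\le4\delta^2$. The seeds are independent of the labels, so Pinsker's inequality gives
$$\Pr[\sigma_j\hat\theta_j\le0]\ge\tfrac12\bigl(1-\delta\,\mathbb E\sqrt{2n_j}\bigr).$$
By Jensen's inequality, the average of the right side over $j$ is at least $0.45$. By Chebyshev's inequality, $\Pr[\sigma_jY_j<\delta b/2]\le4/(\delta^2b)\le0.05$.

The fraction of bad indices therefore has mean at least $0.4$, so it exceeds $0.1$ with probability at least $1/3$. In that event the excess loss is greater than
$$\delta^2bd/1440=\varepsilon\|y\|^2\ge\varepsilon\min\ell .$$
Hence some fixed $y$ causes failure with probability at least $1/3$, a contradiction. □

**Theorem 2 (Maximal inequality).** *For every growing graph, every $\alpha\in(0,1]$ and every vector $\rho\ge0$,*
$$\sum_{v\in V}\max_t\,(R_t^\alpha\rho)(v)^2\le(4+\ln\Delta)\|\rho\|^2 .$$

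To pass from PageRank to individual depths, set
$$J=\lceil\log_22K\rceil,\quad \mathcal A=\{2^{-1},\dots,2^{-J}\},\quad r=\lceil\log_4n\rceil,\quad \Lambda=\min\{16K,192r\}.$$
Note that $\Lambda^2J=O(\Gamma)$.

**Theorem 3.** *For every $0\le k\le K$ there is $\alpha\in\mathcal A$ such that, for all $t$, $v$ and $\rho\ge0$,*
$$(T_t^k\rho)(v)\le\Lambda\,(R_t^\alpha\rho)(v)+\|\rho\|/n .$$

Together, Theorems 2 and 3 give $\sum_v\mathcal I(v)=O(\Gamma d\log2\Delta)$.

### 4.3 The Solution

Our method, PeakSample, maintains one approximate PageRank vector for each $\alpha\in\mathcal A$, all with source $\rho$. It never propagates the $d$ feature columns. The score $q_t(v)$ is the running maximum of an upper estimate of the right side of Theorem 3.

Given a sampling rate $N$, the method draws independent uniform thresholds $U_v\in[0,1]$ once, and sets
$$p_t(v)=\min\{1,Nq_t(v)^2\},\qquad S_t=\{v:U_v\le p_t(v)\}.$$
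Appendix B contains the pseudocode and the proof of the next theorem.

**Theorem 4.** *On every growing graph, PeakSample computes deterministic positive scores $q_0\le\dots\le q_m$ online, without knowing $m$ or $\Delta$, such that:*

1. *$q_t\ge T_t^k\rho$ for all $k\le K$, and $q_t\ge2R_t^\alpha\rho$ for all $\alpha\in\mathcal A$;*
2. *$\mathbb E|S_m|\le N\|q_m\|^2\le16\Lambda^2J(4+\ln\Delta)\,Nd$;*
3. *given $\rho$, the total running time is $O(K^2(n+m)\sqrt{\log2\Delta})$.*

## 5 GUARANTEES FOR DOWNSTREAM GNNS

### 5.1 Accuracy

At time $t$, give node $v$ the weight $w_v=\mathbf 1[v\in S_t]/p_t(v)$. These weights are independent and have mean $1$. Let $z_v$ denote row $v$ of $Z$. The results of this subsection are proved in Appendix C.

**Theorem 5.** *Fix $y$, $t$ and a linear GNN with conditioning $\mu$. Suppose $N\mu\ge\max\{80/\varepsilon,\,8\ln(20d)\}$. With probability at least $9/10$, the minimizer $\hat\theta$ of*
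$$\sum_vw_v(z_v^\top\theta-y_v)^2+\lambda\|\theta\|^2$$
*satisfies $\ell(\hat\theta)\le(1+\varepsilon)\min\ell$. The same holds for the infinite-depth model $Z=R_t^\gamma X$ with $1/(2K)\le\gamma\le1$, $\lambda=0$ and $\mu=\gamma^2/4$.*

**Theorem 6.** *Fix $y$, $t$ and a ReLU class $\mathcal F$, and suppose $N\ge(101L/\varepsilon)^2$. With probability at least $9/10$, every minimizer $\hat f\in\mathcal F$ of $\|f\|^2-2\sum_vw_vy_vf_v$ satisfies*
$$\|\hat f-y\|^2\le\min_{f\in\mathcal F}\|f-y\|^2+\varepsilon W\|y\| .$$

The lifetime cost in Theorem 6 is $O(\Gamma dL^2\log(2\Delta)/\varepsilon^2)$, regardless of the widths. The theorem concerns exact minimizers and makes no claim about the time needed to find one.

**Corollary 1.** *Fix $y$ and any $P$ pairs of a time and a model covered by Theorem 5 or 6. With $O(\log(2P/\delta))$ independent sets of thresholds, one can train all $P$ models so that their guarantees hold simultaneously with probability $1-\delta$, with $9\varepsilon$ in place of $\varepsilon$.*

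In particular, covering all snapshots simultaneously costs one more logarithmic factor.

### 5.2 Necessity of the Assumptions

**Theorem 7.** *Let $d=1$, $\lambda=0$ and $\varepsilon\le1/30$. In each setting below, there is an $n$-node instance on which every $\varepsilon$-accurate method, supervised or not, has cost $\Omega(n)$.*

- *(a) Deletions: $Z=(2I+T_t)X/3$, and edges may be deleted.*
- *(b) Mean aggregation, as in GraphSAGE [13]: $Z=(2I+D_t^{-1}\tilde A_t)X/3$ on a growing graph.*
- *(c) Ill-conditioning: $Z=T_tX$ on a growing graph, even if accuracy is required only when the conditioning is at least $1/(4n)$.*

*Proof.* We construct $\Omega(n)$ distinct nodes $v_j$ and times $t_j$ at which $z_{v_j}^2\ge\|Z\|^2/30>0$.

This suffices for the following reason. Let $y$ be plus or minus the indicator of $v_j$. The optimal loss at time $t_j$ is at most $29/30$, while a prediction without the correct sign at $v_j$ has loss at least $1$ and so fails. Until $v_j$ is labelled, the runs for both signs coincide with the run for $y=0$. Thus, if the run for $y=0$ has not labelled $v_j$ by time $t_j$, the method fails for one of the two signs. This has probability at most $2/10$. On $y=0$, each $v_j$ is therefore labelled with probability at least $4/5$.

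(a) Let $X$ be the indicator of a hub. At time $t_j$, the only edge joins the hub to $v_j$. The nonzero entries of $Z$ are $5/6$ and $1/6$, so the ratio is $1/26$.

(b) Take a hub with indicator $X$, together with $b^2$ nodes $v_j$ and $b$ auxiliary nodes. In step $j$, join $v_j$ to the hub, call this time $t_j$, and then join $v_j$ to all auxiliary nodes. At time $t_j$ we have $z_{v_j}=1/6$, and the hub has value at most $5/6$. Each earlier $v_i$ has value $1/(3b+6)$, and all other entries vanish. Hence $\|Z\|^2\le(1+25+4)/36$.

(c) Let $X$ equal $1/\sqrt2$ and $-1/\sqrt2$ on two hubs, and zero elsewhere. In step $j$, join $v_j$ to the first hub, call this time $t_j$, and then join it to the second. At time $t_j$, the vector $\sqrt2Z$ equals $(2j+2)^{-1/2}$ at $v_j$, and $1/(j+1)$ and $-1/j$ at the hubs. At each earlier $v_i$, its square is $\frac13(j^{-1/2}-(j+1)^{-1/2})^2\le1/(12j^3)$. Therefore
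$$\frac{\|Z\|^2}{z_{v_j}^2}\le1+\frac2{j+1}+\frac{13(j+1)}{6j^2}<7,\qquad \|Z\|^2\ge\frac1{4n}.\qquad\square$$

Part (c) shows that the linear dependence on $1/\mu$ cannot be improved in general, up to logarithmic factors.

## 6 CONCLUSION

With symmetric normalization, a growing graph can be served throughout its life by only polylogarithmically more labels than the worst-case budget for one snapshot. For well-conditioned linear GNNs of constant depth, small $\varepsilon$ and large $\Delta$, the worst-case overhead of unsupervised selection is exactly $\Theta(\log\Delta)$. Mean aggregation and deletions each destroy this guarantee. We do not know whether the depth factor $\Gamma$ is optimal, or whether a supervised method can avoid the factor $\log\Delta$.

## A PROOF OF THEOREM 2 AND THEOREM 3

We begin with three lemmas.

**Lemma 1.** *Let $Q_0,\dots,Q_m$ be symmetric, entrywise nonnegative matrices with $I\succeq Q_0\succeq\dots\succeq Q_m\succeq0$. Then $\|\max_tQ_tg\|\le2\|g\|$ for every $g\ge0$.*

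*Proof.* Let $C<\infty$ be the least constant for which the inequality holds. Put $F=\max_tQ_tg$. Assign each coordinate to one maximizing index $t$, and let $f_t$ be the restriction of $F$ to the coordinates assigned to $t$.

Set $Q_{m+1}=0$, $B_s=Q_s-Q_{s+1}\succeq0$ and $F_s=\sum_{t\le s}f_t$. Then
$$\|F\|^2=\sum_tf_t^\top Q_tg=\sum_sF_s^\top B_sg .$$
By Cauchy–Schwarz,
$$\|F\|^4\le(g^\top Q_0g)\sum_sF_s^\top B_sF_s\le\|g\|^2\sum_{t,t'}f_t^\top Q_{\max(t,t')}f_{t'} .$$
By symmetry and nonnegativity, the last sum is at most
$$2\sum_tf_t^\top Q_tF\le2\langle F,\max_tQ_tF\rangle\le2C\|F\|^2 .$$
Thus $\|F\|^2\le2C\|g\|^2$ for all $g\ge0$, which gives $C^2\le2C$. □

Now fix $\alpha$ and $\rho\ge0$, put $\beta=1-\alpha$, and define
$$M_t=D_t+\tfrac\beta\alpha(D_t-\tilde A_t)=\tfrac1\alpha(D_t-\beta\tilde A_t),\qquad u_t=M_t^{-1}D_t^{1/2}\rho .$$
We have $R_t^\alpha=D_t^{1/2}M_t^{-1}D_t^{1/2}$. Hence $M_t^{-1}$ is entrywise nonnegative and $R_t^\alpha\rho=D_t^{1/2}u_t$.

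A *slot* is a pair $(v,s)$ with $1\le s\le D_m(v)$. It is *active* at time $t$ if $s\le D_t(v)$. The set $\Omega$ of slots has size $n+2m$. Define
$$u^*(v,s)=\max\{u_t(v):D_t(v)\ge s\}.$$

**Lemma 2.** $\sum_{(v,s)\in\Omega}u^*(v,s)^2\le(4+\ln\Delta)\|\rho\|^2$.

*Proof.* Let $C_t\in\{0,1\}^{\Omega\times V}$ copy the value of each node to its active slots, so that $C_t^\top C_t=D_t$. Let $\Pi_t$ be the coordinate projection onto the inactive slots. The matrix
$$Q_t=C_tM_t^{-1}C_t^\top+\Pi_t$$
is symmetric and entrywise nonnegative. For any $g\in\mathbb R^\Omega$, completing the square gives
$$g^\top(I-Q_t)g=\min_{z\in\mathbb R^V}\Bigl[\sum_{(v,s)\text{ active}}(g(v,s)-z(v))^2+\frac\beta\alpha\sum_{\{a,b\}\in E_t}(z(a)-z(b))^2\Bigr].$$
The bracket is nonnegative, and it is at most $\|g\|^2$ at $z=0$. As $t$ increases, it only gains nonnegative terms. Therefore $I\succeq Q_0\succeq\dots\succeq Q_m\succeq0$.

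Now choose $g(v,s)=\rho(v)(\sqrt s-\sqrt{s-1})$. By telescoping, $C_t^\top g=D_t^{1/2}\rho$ for every $t$. Hence $(Q_tg)(v,s)=u_t(v)$ on active slots, and so $0\le u^*\le\max_tQ_tg$.

For $s\ge2$,
$$(\sqrt s-\sqrt{s-1})^2=\Bigl(\int_{s-1}^s\frac{dx}{2\sqrt x}\Bigr)^2\le\frac14\ln\frac s{s-1}.$$
Thus $\|g\|^2\le(1+\frac14\ln\Delta)\|\rho\|^2$, and Lemma 1 completes the proof. □

**Lemma 3.** *For the interpolation nodes $-r+1,\dots,r$, every Lagrange basis polynomial has absolute value at most $1$ on $[0,1]$.*

*Proof.* By the symmetry $x\mapsto1-x$, assume $x\le1/2$. The $j$-th polynomial has absolute value $\prod_{i\ne j}|x-i|/|j-i|$. Its denominator is $(r-1+j)!\,(r-j)!\ge r!\,(r-1)!$. Since $0$ is a nearest node to $x$, its numerator is at most
$$\prod_{i\ne0}|x-i|=(r-x)\prod_{i=1}^{r-1}(i^2-x^2)\le r!\,(r-1)!.\qquad\square$$

### A.1 Proof of Theorem 2

*Proof.* For every $t$,
$$(R_t^\alpha\rho)(v)^2=D_t(v)u_t(v)^2\le\sum_{s\le D_m(v)}u^*(v,s)^2 .$$
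Maximize over $t$, sum over $v$ and apply Lemma 2. □

### A.2 Proof of Theorem 3

*Proof.* For $k=0$, use $\rho\le2R_t^{1/2}\rho$. For $k\ge1$, choose $\alpha\in\mathcal A$ with $1/(4k)<\alpha\le1/(2k)$, and put $a_s=(T_t^s\rho)(v)\ge0$. Since $\alpha(1-\alpha)^s\ge1/(16k)$ for $s\le2k$,
$$\sum_{s=0}^{2k}a_s\le16k\,(R_t^\alpha\rho)(v).\tag{1}$$
This proves the claim with factor $16K$. It also proves the claim with factor $192r$ when $k<6r$. It remains to obtain that factor when $k\ge6r$.

By the spectral theorem and Cauchy–Schwarz, $a_s=\sum_i\nu_i\lambda_i^s$ with $|\lambda_i|\le1$ and $\sum_i|\nu_i|\le\|\rho\|$. For real $z>0$, define
$$\varphi(z)=\sum_{\lambda_i\ne0}\nu_i\,\mathrm{sgn}(\lambda_i)^k|\lambda_i|^z .$$
Then $\varphi(s)=a_s$ for positive integers $s\equiv k\pmod2$. Since $x^je^{-xz}\le j!/z^j$ for $x\ge0$, we also have $|\varphi^{(j)}(z)|\le j!\,\|\rho\|/z^j$.

Put $h=\lfloor k/(6r)\rfloor\ge k/(12r)$. For each offset $o\in\{0,\dots,h-1\}$, interpolate $\varphi$ at the $2r$ points
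$$s_{o,j}=k-2o+2hj,\qquad -r<j\le r .$$
These integers have the parity of $k$ and lie within $k/3$ of $k$. Moreover, $s_{o,0}\le k\le s_{o,1}$. By the Lagrange remainder formula, the interpolation error at $k$ is at most
$$\|\rho\|\,(2k/3)^{-2r}(k/3)^{2r}=4^{-r}\|\rho\|\le\|\rho\|/n .$$
Lemma 3 and $a_s\ge0$ now give $a_k\le\sum_ja_{s_{o,j}}+\|\rho\|/n$.

The points $s_{o,j}$ are distinct over all pairs $(o,j)$. Averaging over $o$ and applying (1) gives the claim with factor $16k/h\le192r$. □

## B PSEUDOCODE AND ANALYSIS OF PEAKSAMPLE

For each $\alpha\in\mathcal A$, with $\beta=1-\alpha$, we store an estimate $\hat u^\alpha$ and its residual
$$\xi^\alpha=\alpha D_t^{1/2}\rho-(D_t-\beta\tilde A_t)\hat u^\alpha .\tag{2}$$
A *push* at $v$ adds $\xi^\alpha(v)/D_t(v)$ to $\hat u^\alpha(v)$ and restores (2). This removes the residual at $v$ and spreads a $\beta$ fraction of it evenly over $v$ and its neighbours.

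Let $\omega_t$ be the least number of the form $2^jn$, $j\ge0$, that is at least $n+2t$. Put $\eta_t=\sqrt{d/\omega_t}$.

**Algorithm 1: PeakSample**

**Input:** $\rho$, $K$, $N$ and the edge stream. **Output:** the seed sets $S_t$.

1. Draw the thresholds $U_v$. Set $q=0$, $\hat u^\alpha=0$ and $\xi^\alpha=\alpha\rho$.
2. For $t=0,1,\dots$:
   - (a) If $t>0$, insert the new edge and restore (2) at its two endpoints, for each $\alpha$.
   - (b) For each $\alpha$, while some $v$ has $|\xi^\alpha(v)|>\alpha\eta_tD_t(v)$, push at $v$.
   - (c) For all $v$ and $\alpha$, set $q(v)\leftarrow\max\{q(v),\ \sqrt{d/n}+\Lambda\sqrt{D_t(v)}\,(\hat u^\alpha(v)+\eta_t)\}$. Call the result $q_t$.
   - (d) Label every unlabelled $v$ with $U_v\le Nq_t(v)^2$.

*Proof of Theorem 4.* **Domination.** The matrix $D_t-\beta\tilde A_t$ has a nonnegative inverse. It maps $\mathbf 1$ to $\alpha D_t\mathbf 1$, and it maps $u_t-\hat u^\alpha$ to $\xi^\alpha$. After step (b), we therefore have $|u_t-\hat u^\alpha|\le\eta_t\mathbf 1$, and so
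$$(R_t^\alpha\rho)(v)\le\sqrt{D_t(v)}\,(\hat u^\alpha(v)+\eta_t)\le(R_t^\alpha\rho)(v)+2\eta_t\sqrt{D_t(v)} .\tag{3}$$
Part 1 follows from the left inequality, Theorem 3 and $\Lambda\ge2$.

**Label cost.** Charge $d/(n+2\tau)$ to each slot that becomes active at time $\tau$. For every $t$, the total charge to the slots of $v$ is at least $\eta_t^2D_t(v)$. Hence
$$\sum_v\max_t\eta_t^2D_t(v)\le d\Bigl(1+\sum_{\tau=1}^m\frac2{n+2\tau}\Bigr)\le d(1+\ln\Delta).$$
Combining this with Theorem 2, the maximum over $t$ of the middle term of (3) has norm at most $3\sqrt{d(4+\ln\Delta)}$. There are $J$ values of $\alpha$, so
$$\|q_m\|\le\sqrt d+3\Lambda\sqrt{Jd(4+\ln\Delta)} .$$
This proves part 2.

**Running time.** Fix $\alpha$ and use $\|\xi^\alpha\|_1$ as a potential. A push at $v$ costs $O(D_t(v))$ and lowers the potential by at least $\alpha|\xi^\alpha(v)|>\alpha^2\eta_mD_t(v)$.

Inserting $\{a,b\}$ at time $t$ changes $\xi^\alpha(a)$ by
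$$\alpha\rho(a)\bigl(\sqrt{D_t(a)}-\sqrt{D_{t-1}(a)}\bigr)-\hat u^\alpha(a)+\beta\hat u^\alpha(b),$$
and changes $\xi^\alpha(b)$ symmetrically. At that moment,
$$|\hat u^\alpha(a)|\le u^*(a,D_{t-1}(a))+\eta_{t-1}.$$
Each slot occurs in this bound for at most one insertion. The initial potential plus all increases is therefore at most
$$\sum_v\rho(v)\sqrt{D_m(v)}+2\sum_{\Omega}u^*+4\sum_{t<m}\eta_t .$$
The first sum is at most $\sqrt{d|\Omega|}$ by Cauchy–Schwarz. The second is at most $\sqrt{d|\Omega|(4+\ln\Delta)}$ by Lemma 2. The third is at most $\sqrt{d|\Omega|}$, because $\eta_t\le\sqrt{d/(n+2t)}$.

Since $\eta_m\ge\sqrt{d/(2|\Omega|)}$, all pushes together cost $O(\alpha^{-2}|\Omega|\sqrt{\log2\Delta})$.

Violating nodes are kept in a queue. A full scan is needed only at $t=0$ and when $\omega_t$ doubles, which costs $O(|\Omega|)$ in total. Because $\eta_t$ never increases, steps (c) and (d) at $t>0$ need only visit entries whose estimate or degree changed. Finally, $\sum_{\alpha\in\mathcal A}\alpha^{-2}=O(K^2)$. □

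## C PROOF OF THEOREM 5, THEOREM 6 AND COROLLARY 1

We use the following standard facts.

- *Matrix Chernoff* [18]. Suppose independent positive semidefinite $d\times d$ matrices have norm at most $c$, and their means sum to $I$. Then their sum is $\succeq I/2$ except with probability at most $de^{-1/(8c)}$.
- *Sudakov–Fernique* [19]. If every increment of one centred Gaussian process has variance at most that of a second, then its expected supremum is at most that of the second.
- *Gaussian symmetrization* [19]. For independent centred variables $\zeta_v$ and independent standard Gaussians $g_v$, we have $\mathbb E\sup_f\sum_v\zeta_vf_v\le\sqrt{2\pi}\,\mathbb E\sup_f\sum_vg_v\zeta_vf_v$.
- *Gaussian Poincaré* [4]. A $\sigma$-Lipschitz function of a standard Gaussian vector has variance at most $\sigma^2$.

By the definition of $p_t$,
$$\mathrm{Var}(w_v)\,q_t(v)^2\le1/N .\tag{4}$$

### C.1 Proof of Theorem 5

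*Proof.* For a linear GNN, Theorem 4 gives $\|z_v\|\le q_t(v)$. For $Z=R_t^\gamma X$, choose $\alpha\in\mathcal A$ with $\gamma/2\le\alpha\le\gamma$. Then $R_t^\gamma\le2R_t^\alpha$ entrywise, so the same bound holds. In this case $R_t^\gamma\succeq(\gamma/2)I$ gives the stated conditioning.

Put $H=Z^\top Z+\lambda I$ and $\hat H=\sum_vw_vz_vz_v^\top+\lambda I$. Then $z_v^\top H^{-1}z_v\le q_t(v)^2/\mu$. Each summand of $H^{-1/2}\hat HH^{-1/2}$ with $p_t(v)<1$ has norm at most $1/(N\mu)$. The other summands are deterministic and can be split into pieces of that size. By the matrix Chernoff bound, $\hat H\succeq H/2$ with probability at least $19/20$.

Let $\theta^*$ minimize $\ell$, and put $e=y-Z\theta^*$, so that $Z^\top e=\lambda\theta^*$. The normal equations give
$$\hat H(\hat\theta-\theta^*)=b,\qquad b=\sum_v(w_v-1)e_vz_v .$$
By independence and (4),
$$\mathbb E\,b^\top H^{-1}b\le\|e\|^2/(N\mu)\le\ell(\theta^*)/(N\mu).$$
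By Markov's inequality, $b^\top H^{-1}b\le20\ell(\theta^*)/(N\mu)$ with probability at least $19/20$. When both events hold,
$$\ell(\hat\theta)-\ell(\theta^*)=b^\top\hat H^{-1}H\hat H^{-1}b\le4b^\top H^{-1}b\le\varepsilon\ell(\theta^*).\qquad\square$$

### C.2 Proof of Theorem 6

*Proof.* We peel off one layer at a time, as in [12]. Define
$$\mathcal B_0=\{X\theta:\|\theta\|\le1\},\qquad\mathcal C_l=P_l\mathcal B_{l-1},\qquad\mathcal B_l=\mathrm{conv}\bigl(\pm\mathrm{ReLU}(\mathcal C_l)\bigr).$$
By induction, $X^{(l)}\theta\in\mathcal B_l$ whenever $\|\theta\|\le1$ and $l<L$. Indeed, column $j$ of $X^{(l)}$ lies in $\|\Theta^{(l)}_j\|\,\mathrm{ReLU}(\mathcal C_l)$, where $\Theta^{(l)}_j$ is column $j$ of $\Theta^{(l)}$, and $\sum_j|\theta_j|\|\Theta^{(l)}_j\|\le1$. Hence $\mathcal F\subseteq W\mathcal C_L$.

Put $e_0=\rho$ and $e_l=P_le_{l-1}$. Every $f$ in $\mathcal B_l$ or $\mathcal C_l$ satisfies $|f|\le e_l$, and Theorem 4 gives $e_L\le q_t$.

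Write $\circ$ for the entrywise product. Let $\kappa(\mathcal C,e)$ be the least constant such that
$$\mathbb E\sup_{f\in\mathcal C}\sum_vg_va_vf_v\le\kappa(\mathcal C,e)\,\|a\circ e\|\qquad\text{for all }a\in\mathbb R^V .$$
Since $\mathbb E\|\sum_vg_va_vx_v\|\le\|a\circ\rho\|$, we have $\kappa(\mathcal B_0,e_0)\le1$.

*Aggregation.* Write $P=P_l$ and $e=e_{l-1}$. Coordinates with $e_u=0$ vanish on $\mathcal B_{l-1}$ and are omitted from the sums over $u$. For a difference $\psi$ of two members of $\mathcal B_{l-1}$, Cauchy–Schwarz gives
$$\sum_va_v^2(P\psi)_v^2\le\sum_u\tilde a_u^2\psi_u^2,\qquad \tilde a_u^2=\frac1{e_u}\sum_va_v^2(Pe)_vP_{vu}.$$
Moreover, $\|\tilde a\circ e\|=\|a\circ Pe\|$. By Sudakov–Fernique, $\kappa(\mathcal C_l,e_l)\le\kappa(\mathcal B_{l-1},e_{l-1})$.

*Activation.* Let $Y_\pm$ be the supremum of $\sum_vg_va_vf_v$ over $\pm\mathrm{ReLU}(\mathcal C_l)$, and put $\sigma=\|a\circ e_l\|$. The two variables have the same mean. Since ReLU is $1$-Lipschitz, Sudakov–Fernique bounds this mean by $\kappa(\mathcal C_l,e_l)\sigma$. Both variables are $\sigma$-Lipschitz in $g$, so Gaussian Poincaré gives
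$$\mathbb E\max\{Y_+,Y_-\}=\mathbb EY_++\tfrac12\mathbb E|Y_+-Y_-|\le\mathbb EY_++\sigma .$$
Thus $\kappa(\mathcal B_l,e_l)\le\kappa(\mathcal C_l,e_l)+1$. By induction, $\kappa(\mathcal C_L,e_L)\le L$.

*Sampling error.* Put $\zeta_v=(w_v-1)y_v$ and $\mathcal E=\sup_{f\in\mathcal F}|\langle\zeta,f\rangle|$. Since $\mathcal F=-\mathcal F$, symmetrization and (4) give
$$\mathbb E\,\mathcal E\le\sqrt{2\pi}\,LW\,\mathbb E\|\zeta\circ q_t\|\le\sqrt{2\pi}\,LW\|y\|/\sqrt N .$$
On $\mathcal F$, the training objective differs from $\|f-y\|^2-\|y\|^2$ by at most $2\mathcal E$. The excess loss of $\hat f$ is therefore at most $4\mathcal E$. Markov's inequality and $40\sqrt{2\pi}<101$ complete the proof. □

### C.3 Proof of Corollary 1

*Proof.* We use standard median selection [14] with an odd number of copies. Call a copy *good* for a pair if the probability-$9/10$ event in the corresponding proof holds. By Hoeffding's inequality and a union bound, with probability $1-\delta$ every pair has a strict majority of good copies.

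For a linear model, use the norm $(\theta^\top H\theta)^{1/2}$, which requires no labels. Good estimates lie within $s=\sqrt{\varepsilon\ell(\theta^*)}$ of $\theta^*$. Return the estimate that is the centre of the smallest ball containing a strict majority of the estimates. This ball has radius at most $2s$ and contains a good estimate. Its centre is therefore within $3s$ of $\theta^*$, and has excess loss at most $9\varepsilon\ell(\theta^*)$.

For a ReLU class, minimize the pointwise median of the training objectives. This median satisfies the same uniform error bound as the good copies. □
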